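# GOOD'S PENALIZED LIKELIHOOD ESTIMATOR FOR DECONVOLUTION WITH LAPLACE-TYPE ERRORS: AN EQUIVALENT KERNEL AND OPTIMAL $L^1$ RATES

Claude

*Autonomous unpublished manuscript*

We study univariate deconvolution by maximum likelihood with Good's first roughness penalty. The errors belong to a class of positive, ordinary smooth densities of order $\beta>1$ that includes the Laplace density. The unknown density has a moment of order greater than 1, and its square root has $s\in[1,2]$ derivatives in $L^2$. It may vanish and may have unbounded support. We prove that the estimator is equivalent in $L^1$ to a deconvoluting kernel estimator with an explicit variable bandwidth. With a suitable deterministic smoothing parameter it attains the minimax rate $n^{-s/(2s+2\beta+1)}$. For Laplace errors we also show that bounds on the Fisher information, the support and the $L^1$ norm of the second derivative do not give the optimal rate uniformly, for any deterministic smoothing parameter.

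*Key words and phrases.* Deconvolution, maximum likelihood, roughness penalization, equivalent kernel, minimax rate.

## 1. Introduction.

Let $Y_i=X_i+Z_i$, $i=1,\dots,n$, be iid observations. The $X_i$ have an unknown density $f_o$, and the errors $Z_i$ are independent of them, with known density $K$. Write $g_o=K*f_o$ for the density of the $Y_i$, $G_o$ for their distribution and $G_n$ for the empirical distribution. With the penalty of Good (1971), the maximum penalized likelihood estimator is $f_{nh}=u^2$, where $u$ solves

$$
\begin{aligned}&\text{minimize}\quad-\int\log(K*u^2)\,dG_n+\|u\|_2^2+\alpha\|u'\|_2^2\\&\text{subject to}\quad u\in H^1(\mathbb R),\ u\ge0 .\end{aligned}\tag{1.1}
$$

We put $\alpha=h^{2\beta+2}$, where $\beta$ is the order of decay of the characteristic function of $K$.

Eggermont and LaRiccia (1999) treated the problem without errors. They bounded $f_{nh}$ pointwise by kernel estimators, and deduced the $L^1$ rate $n^{-2/5}$ with a moment of order greater than 1 as the only tail condition. Their motivation was deconvolution. There they expected likelihood to be the better method, but saw little prospect of proving good rates under comparable assumptions. We prove such rates here.

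For Fourier methods the optimal rates go back to Carroll and Hall (1988) and Fan (1991); see Scricciolo (2026) for the $L^1$ theory. Regularized likelihoods for indirect data have been analyzed by Eggermont and LaRiccia (1995), Werner and Hohage (2012), Madrid-Padilla, Polson and Scott (2018), Cai, Gu and Kenney (2021) and Di Marzio et al. (2026). These papers prove consistency or rates for other regularizations. We know of no earlier minimax result for (1.1).

There are two obstacles. With few moments, the tails dominate the global Hellinger error, so the usual likelihood inequality gives too slow a rate. Moreover, the penalty weights errors by $1/f_o$ while the likelihood weights them by $1/g_o$. In the direct problem these weights cancel. In deconvolution the effective bandwidth turns out to be proportional to $h(g_o/f_o)^{1/(2\beta+2)}$, and it blows up near the zeros of $f_o$.

We deal with the tails by a local energy inequality. The closest earlier result is that of Han, Martínez León and Qian (2026), who perturb the mixing distribution locally to obtain local Hellinger bounds for unpenalized Gaussian and Poisson mixtures. Our Section 5 uses the same idea. We deal with the zeros by freezing coefficients, as in elliptic regularity theory, at those points where the local energy is small. The remaining points contribute little to the $L^1$ error.

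That a crude energy bound can control the $L^1$ distance to a kernel estimator is the insight of Eggermont and LaRiccia (1999). Equivalent variable kernels originate with Silverman (1984). Fixed-bandwidth kernels of the form found below occur in the linear estimator of Kent and Ruppert (2022).

## 2. The main result.

Let $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\hat k(\xi)=\int e^{i\xi z}k(z)\,dz$. We assume that there are $\beta>1$ and $\gamma_1<0<\gamma_2$ such that, with $\rho(z)=\max(e^{\gamma_1z},e^{\gamma_2z})$, the function $\rho K$ is integrable and, for all $j\ge0$,

$$K(x)\le C\rho(z)^2K(x+z),\qquad |K^{(j)}(z)|\le C_j(1+|z|^{-j})K(z)\quad(z\ne0),\tag{2.1}$$

$$|\hat K(\xi)|\ge c\langle\xi\rangle^{-\beta},\qquad|\hat K^{(j)}(\xi)|\le C_j\langle\xi\rangle^{-\beta-j}\quad(\gamma_1\le-\operatorname{Im}\xi\le\gamma_2).\tag{2.2}$$

These conditions are in force throughout. They exclude normal errors and one-sided errors.

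They hold for every difference of two independent gamma variables whose shapes satisfy $\beta=\beta_1+\beta_2>1$, and so for the Laplace and asymmetric Laplace laws. Indeed, if the rates are $c_1,c_2$, then $\hat K=(1-i\xi/c_1)^{-\beta_1}(1+i\xi/c_2)^{-\beta_2}$, and for $z>0$,

$$K(z)=Ce^{-c_1z}\int_0^\infty(z+y)^{\beta_1-1}y^{\beta_2-1}e^{-(c_1+c_2)y}dy\asymp\langle z\rangle^{\beta_1-1}e^{-c_1z}.$$

The formula for $z<0$ is similar. Differentiate under the integral, and take $\gamma_1=-3c_2/4$ and $\gamma_2=3c_1/4$.

Put $w=f_o^{1/2}$. For $1\le s\le2$ and $m>1$, let $\mathcal F(s,m,L)$ be the set of pdfs with

$$\|w'\|_2\le L,\qquad\|w'(\cdot+z)-w'\|_2\le L|z|^{s-1}\quad\text{for all }z,\tag{2.3}$$

$$\int|x|^mf_o(x)\,dx\le L.\tag{2.4}$$

For $s=1$, condition (2.3) only bounds the Fisher information. For $s=2$ it says that $w''\in L^2$, which is condition (2.4) of Eggermont and LaRiccia (1999).

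**THEOREM 2.5.** *Let $1\le s\le 2$, $m>1$ and $h\asymp n^{-1/(2s+2\beta+1)}$. Then*

$$\sup_{f_o\in\mathcal F(s,m,L)}\mathbb E\|f_{nh}-f_o\|_1=\mathcal O\big(n^{-s/(2s+2\beta+1)}\big).$$

*If $L$ is large enough, no estimator has maximal risk of smaller order.*

The estimator is a sub-pdf, and normalizing it at most doubles the error.

The theorem comes from a comparison with a kernel estimator. For $0<\lambda\le1$ define

$$\hat\Phi_\lambda=\frac1{|\hat K|^2+\lambda^{2\beta+2}\xi^2},\qquad W_\lambda=K*\Phi_\lambda,\qquad\hat H_\lambda=|\hat K|^2\hat\Phi_\lambda.\tag{2.6}$$

Then $\mathbb E\,W_\lambda(Y_1-x)=H_\lambda*f_o(x)$. Let $\bar h=h^{(\beta+1)/(\beta+3)}$ and

$$\lambda(x)=h\Big(\frac{g_o(x)}{2f_o(x)}\Big)^{1/(2\beta+2)},\qquad k_{nh}(x)=\frac1n\sum_{i=1}^nW_{\lambda(x)}(Y_i-x)\tag{2.7}$$

on the set $S=\{x:1/n\le\lambda(x)\le\bar h\}$. Put $k_{nh}=0$ off $S$. The bandwidth depends on $f_o$, so $k_{nh}$ cannot be computed from the data. The next result says that the likelihood finds this bandwidth by itself. Let $\sigma=(nh^{2\beta+1})^{-1/2}$, and assume that for some $\zeta>0$,

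$$n^{\zeta-1/(2\beta+1)}\le h\le n^{-\zeta}.\tag{2.8}$$

**THEOREM 2.9.** *There are $c,C>0$ such that for large $n$, all $h$ satisfying (2.8) and all $f_o\in\mathcal F(s,m,L)$,*

$$\mathbb E\|f_{nh}-k_{nh}\|_1\le Cn^{-c}(h^s+\sigma),\qquad\mathbb E\|k_{nh}-f_o\|_1\le C(h^s+\sigma).$$

The comparison is accurate enough to give the exact risk.

**THEOREM 2.10.** *Suppose that $|\xi|^\beta|\hat K(\xi)|\to c_K$ as $|\xi|\to\infty$. Fix $f_o\in\mathcal F(2,m,L)$, and let $h$ satisfy (2.8) and $h^2=\mathcal O(\sigma)$. Then, with $q=(2\beta+1)/(4\beta+4)$,*

$$\frac{\mathbb E\|f_{nh}-f_o\|_1}{\sigma}\to\frac{2^q}{\pi}\Big(\int\frac{c_K^2|y|^{2\beta}\,dy}{(c_K^2+|y|^{2\beta+2})^2}\Big)^{1/2}\int f_o^{\,q}g_o^{1/2-q}.$$

The stochastic error of a fixed-bandwidth deconvoluting estimator involves $\int g_o^{1/2}$ instead. By the inequalities of Hölder and Jensen, $\int f_o^{\,q}g_o^{1/2-q}\le\int g_o^{1/2}$, and the ratio tends to zero as $f_o$ concentrates on a shrinking interval. Thus, to first order, Good's estimator has no noise where $f_o$ vanishes.

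The same effect has a cost: fine structure is oversmoothed where $f_o$ is much smaller than $g_o$. Let $\mathcal C(L)$ be the set of pdfs supported in $[-L,L]$ with $\|f_o''\|_1\le L$ and $\|w'\|_2\le L$. These are the smoothness conditions of the main theorem for the direct problem.

**THEOREM 2.11.** *Let $K(z)=\frac12e^{-|z|}$ and let $L$ be large enough. A kernel estimator attains the rate $n^{-2/9}$ uniformly on $\mathcal C(L)$. However, for every deterministic sequence $h=h_n>0$,*

$$\liminf_{n\to\infty}\ n^{0.21}\sup_{f_o\in\mathcal C(L)}\mathbb E\|f_{nh}-f_o\|_1>0.$$

The exponent $0.21<2/9$ has not been optimized.

## 3. The main approach.

We use the notation

$$g=K*f_{nh},\quad\bar g=g+g_o,\quad v=u-w,\quad e=f_{nh}-f_o,\quad D=K*e,\quad\nu=G_n-G_o.$$

A small number $\eta>0$ is fixed in Section 8. Constants implied by $\lesssim$ and $\mathcal O$ depend only on $K,s,m,L,\zeta,\eta$, and $n$ is large. We may assume $m\le2$.

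The density $K$ is positive and continuous, vanishes at infinity and has all moments. By (2.1), every integrable $f\ge0$ satisfies

$$K*f(x-z)\lesssim\rho(z)^2K*f(x),\qquad\int_{x-1}^{x+1}f\lesssim K*f(x).\tag{3.1}$$

In particular, $g$ and $g_o$ vary by bounded factors on unit intervals.

**THEOREM 3.2** (The Euler equations). *Problem (1.1) has a unique solution $u$. It is positive, and $\|u\|_2^2+\alpha\|u'\|_2^2=1$. Let $V(x)=\int K(y-x)\,dG_n(y)/g(y)$. For compactly supported $\varphi\in H^1$ and for all $\psi\in H^1$,*

$$\int\varphi\,(V-1)=\int\frac{K*\varphi}{g}\,(d\nu-D\,dy)=\alpha\int u'\,(\varphi/u)',\tag{3.3}$$

$$\int\psi^2(V-1)\le\alpha\|\psi'\|_2^2.\tag{3.4}$$

PROOF. We argue as de Montricher, Tapia and Thompson (1975) did for the direct problem. The criterion is coercive and weakly lower semicontinuous on $H^1$, and it is unchanged by $u\mapsto|u|$. So it has a nonnegative unconstrained minimizer, which solves $-\alpha u''+u=Vu$. At a zero of $u$ we would have $u'=0$, and hence $u\equiv0$. Thus $u>0$.

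The criterion is convex in $u^2$ and strictly convex in the values $g(Y_i)$. So two minimizers solve the same linear equation. Their Wronskian vanishes, and they coincide. Testing the equation with $u$ and with $\varphi/u$ gives the two identities. Picone's inequality $u'(\psi^2/u)'\le\psi'^2$ and approximation give (3.4). □

For $h\le1$, take $\psi$ in (3.4) to be a fixed bump translated to $x$. This gives the lower comparison

$$G_n([x-1,x+1])\lesssim g(x).\tag{3.5}$$

In the next two theorems the sample enters only through the condition

$$|\nu(I)|\le(\tau G_o(I))^{1/2}+\tau\quad\text{for all intervals }I.\tag{3.6}$$

Let $\Omega$ be the event that (3.6) holds with $\tau=Cn^{-1}\log n$. For large $C$ we have $\mathbb P(\Omega^c)\le n^{-2}$. To see this, apply Bernstein's inequality to the intervals between the $j/n$-quantiles of $G_o$, and use monotonicity. Integration by parts turns (3.6) into

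$$\Big|\int_I\vartheta\,d\nu\Big|\le\Big(\sup_I|\vartheta|+\int_I|\vartheta'|\Big)\big((\tau G_o(I))^{1/2}+\tau\big).\tag{3.7}$$

Put $\varepsilon^2=\tau/h$, and define the energy density $\mathcal E=v'^2+D^2/(\alpha\bar g)$.

**THEOREM 3.8** (The local energy). *Let $f_o$ be any pdf satisfying (2.3), and suppose that (3.6) holds for some $\tau\ge1/n$. If $h$ is below a small constant and $R\ge n^\eta$, then*

$$\int\frac{\mathcal E(x)\,dx}{1+x^2/R^2}\lesssim\bar h^{2s-2}+\frac{\varepsilon^2R}\alpha.$$

The pointwise comparison needs local measures of the energy and of the roughness of $w$. Let $P_r(z)=r/(r^2+z^2)$. With sums over dyadic $r\in[1/(2n),1]$, put

$$b^2=\alpha\bar g+\frac{\varepsilon^2}\alpha\Big(1+\frac{f_o}{g_o}\Big)+\sum_rP_r*\mathcal E,\tag{3.9}$$

$$\mu(x)^2=w(x)^2+w'(x)^2+\sum_rr^{1-2s}\int\frac{|w'(x+z)-w'(x)|^2}{(1+|z|/r)^4}\,dz.\tag{3.10}$$

By (2.3), $\|\mu\|_2^2\lesssim\log n$. Finally, let

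$$r_*=\max\Big\{\frac1n,\Big(\frac{\sqrt{\alpha\bar g}}b\Big)^{1/(\beta+2)}\Big\}\le1,\qquad\Psi=r_*^2b^2,\qquad F=\tau\lambda^{-\beta-1}+P_1*\sqrt{\tau g_o}.\tag{3.11}$$

**THEOREM 3.12** (The pointwise comparison). *Assume (2.3) and (2.8). On $\Omega$, almost everywhere on $S$,*

$$|f_{nh}-k_{nh}|\lesssim n^{4\eta}(\Psi+\bar h^{2s}\mu^2)+n^{-\eta}w\lambda^s\mu+F.$$

Theorem 2.9 will follow by integrating this bound with the help of Theorem 3.8.

## 4. Estimates for the kernels.

Let $0<r\le1$ and $p,q>0$. We say that $k$ is of *type* $(r,p,q)$ if, for every $j\ge0$,

$$|\hat k^{(j)}(\xi)|\lesssim\langle\xi\rangle^{-j}\min\{(r\langle\xi\rangle)^p,(r\langle\xi\rangle)^{-q}\}.\tag{4.1}$$

We add "on the strip" if $\hat k$ extends analytically, with these bounds, to the strip in (2.2).

**LEMMA 4.2.** *Let $k$ be of type $(r,p,q)$. Then $\|k\|_1\lesssim1$. For all $j,N$, and for $0\le\iota<1$ with $\iota>1-q$,*

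$$|k^{(j)}(z)|\lesssim r^p|z|^{-1-p-j}\langle z\rangle^{-N}\quad(z\neq0),\qquad|k(z)|\lesssim r^{-1}(r/|z|)^\iota\quad(|z|\le r).$$

*If $k$ is of this type on the strip, the bounds for $k$ itself also hold for $\rho k$.*

PROOF. Split $\hat k$ smoothly into pieces with $\langle\xi\rangle\asymp2^i$, $i\ge0$. By integration by parts, the $i$th piece contributes at most a constant times

$$2^{i(1+j)}\min\{(r2^i)^p,(r2^i)^{-q}\}(1+2^i|z|)^{-N'}$$

to $|k^{(j)}(z)|$, for any $N'$. Now sum over $i$. For the last assertion, apply this to $\hat k(\xi-i\gamma_l)$, which is the transform of $e^{\gamma_lz}k(z)$. □

Since $K'$ is of type $(1,1,\beta-1)$, it is integrable. Together with (2.1), this gives

$$\int_Q|g'|\lesssim\inf_Qg\quad\text{for unit intervals }Q.\tag{4.3}$$

Let $A\in C_c^\infty(-1,1)$ be an even pdf. Let $M\in C_c^\infty(-1,1)$ be even, with integral 1 and vanishing moments of orders $1,\dots,N$. Here $N\ge\beta+2$ is large, depending on $\eta$. Write $A_r=r^{-1}A(\cdot/r)$, and likewise $M_r$ and $\psi_r$. Condition (2.2) and the Leibniz rule give the following facts.

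(a) $A_r=J_r*K$, where $r^\beta J_r$ is of type $(r,\beta,2)$ on the strip. The same holds for $M_r$.

(b) For $j\ge1$, $z^jK=\Lambda_j*K$, where $\Lambda_j$ is of type $(1,1,1)$ on the strip.

(c) $r^{-\beta}(K-M_r*K)$ is of type $(r,1,1)$ on the strip. If $\psi\in C_c^\infty(0,1)$ has vanishing moments of orders $0,\dots,\lceil\beta\rceil+1$, then $r^{-\beta}K*\psi_r$ is of type $(r,1,2)$ on the strip.

(d) The functions $\lambda^{2\beta}\Phi_\lambda$, $\lambda^{2\beta+1}\Phi_\lambda'$, $\lambda^\beta W_\lambda$ and $\lambda^{\beta+1}W_\lambda'$ are of types $(\lambda,2\beta,2)$, $(\lambda,2\beta+1,1)$, $(\lambda,\beta,2)$ and $(\lambda,\beta+1,2)$. For $\lambda\le\ell\le1$, this remains true if $\Phi_\lambda$ is replaced by $\Phi_\lambda-M_\ell*\Phi_\lambda$, and $W_\lambda$ accordingly. For $M_\ell*\Phi_\lambda$ and $M_\ell*W_\lambda$ it holds with $\ell$ as the scale, both in the factors and in the types.

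Moreover, $\|\hat H_\lambda\|_1\lesssim1/\lambda$, and $H_\lambda=\lambda^{2\beta+2}\Phi_\lambda''$ away from 0. So the even function $H_\lambda$ satisfies, for every $j$,

$$|H_\lambda(z)|\lesssim\lambda^{-1}(1+|z|/\lambda)^{-3-2\beta}\langle z\rangle^{-j},\qquad\int H_\lambda=1,\qquad\int z^2H_\lambda=2\lambda^{2\beta+2}.\tag{4.4}$$

We also need to recover $v$ from local averages of $e=v(u+w)$. Let $d=|v(x)|-\int_{x-r}^{x+r}|v'|$. If $d>0$, then $v$ has one sign on $[x-r,x+r]$, and $u+w\ge|v|\ge d$ there. Hence

$$d_+\max\{d_+,\,A_r*w(x)\}\le|A_r*e(x)|.\tag{4.5}$$

## 5. Proof of the local energy theorem.

Let $\omega=(1+x^2/R^2)^{-1}$, $\|k\|_\omega^2=\int\omega k^2$ and $B^2=\int\omega\mathcal E<\infty$. Note that

$$|\omega^{(j)}|\lesssim R^{-j}\omega,\qquad\omega(y-z)\lesssim\langle z\rangle^2\omega(y),\qquad\int\omega\lesssim R.$$

In this section $r=\bar h$, so that $\sqrt\alpha=r^{\beta+3}$. By (a), $\int\omega|A_r*e|\lesssim r^{-\beta}\int\omega|D|\lesssim r^3B$. So (4.5) gives

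$$\|v\|_\omega\lesssim rB+r^2.\tag{5.1}$$

With $w_r=A_r*w$, condition (2.3) gives $\|w'-w_r'\|_2\lesssim r^{s-1}$ and $\|w_r''\|_2\lesssim r^{s-2}$.

*The penalty.* Take $\varphi=-\chi^2e$ in (3.3), with $\chi$ Lipschitz and compactly supported. With $d=wu'/u-w'$,

$$u'(\varphi/u)'=\chi^2(w'^2-u'^2-d^2)+2\chi\chi'u'(w^2-u^2)/u.$$

Where $u\ge w/2$, the last term is at most $6|\chi\chi'u'v|$. Where $u<w/2$, write it as $2\chi\chi'(wd+ww'-uu')$. There $u,w\le2|v|$, and $2\chi\chi'wd-\chi^2d^2\le4\chi'^2v^2$.

In the resulting inequality let $\chi$ tend to $\sqrt\omega$. With $U=K*(\omega e)$ we obtain

$$\int\frac Ug(D\,dy-d\nu)+\alpha\|v'\|_\omega^2\le-2\alpha\int\omega w'v'+C\alpha\int\omega|v|(|w'|+|v'|+|v|).$$

In the first integral on the right, split $w'=(w'-w_r')+w_r'$ and integrate the second part by parts. By (5.1),

$$\int\frac Ug(D\,dy-d\nu)+\alpha\|v'\|_\omega^2\le C\alpha(r^{s-1}B+r^{2s-2}+rB^2).\tag{5.2}$$

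*The commutator.* Expand $\omega(y-z)$ about $y$ and use (b). This gives

$$|U-\omega D|\lesssim\omega\sum_{j=1}^{N-1}R^{-j}|\Lambda_j*D|+\omega R^{-N}(\langle z\rangle^{N+2}K)*|e|.$$

By (3.1) and Minkowski's inequality, convolution with $\Lambda_j$ is bounded on $L^2(\omega/\bar g)$. By Cauchy–Schwarz, the square of the last convolution is at most $\bar g$ times a function with bounded integral. Take $N$ so large that $R^{-N}\le1/n$. Then

$$\int\frac{(U-\omega D)^2}{\omega\bar g}\lesssim R^{-2}\alpha B^2+\varepsilon^2.\tag{5.3}$$

*The light intervals.* By (3.5) and (3.6), $g_o\lesssim g+\tau$. Partition $\mathbb R$ into unit intervals $Q$. Call $Q$ light if $g<\varepsilon^2$ on it, and heavy otherwise. Then $\bar g\lesssim\varepsilon^2$ on light intervals, and $g\asymp\bar g\gtrsim\varepsilon^2$ on heavy ones.

Since $D\,dy-d\nu=g\,dy-dG_n$, (3.1) and (3.5) bound the contribution of $Q$ to the integral in (5.2) by a constant times $\int_QK*(\omega f_{nh}+\omega f_o)$. Splitting the convolution at $|z|=R$ bounds this integrand by

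$$C\omega\bar g+R^{-N}(|z|^NK)*(f_{nh}+f_o).$$

So the light intervals contribute $\mathcal O(\varepsilon^2R)$. Their contribution to $\int\omega D^2/\bar g$ obeys the same bound.

*The heavy intervals.* Cut $Q$ into $\lceil1/h\rceil$ equal parts and apply (3.7) and (4.3) to each. On each part $(\tau G_o(I))^{1/2}+\tau\lesssim h\varepsilon\sqrt{\bar g}$. Hence

$$\Big|\int_Q\frac Ug\,d\nu\Big|\lesssim\varepsilon\int_Q\frac{|U|+h|U'|}{\sqrt{\bar g}}.\tag{5.4}$$

By (5.3), $\int|U|/\sqrt{\bar g}\lesssim\sqrt R(\sqrt\alpha B+\varepsilon)$. Next,

$$U'=M_h'*U+(K-M_h*K)*(\omega e)',$$

so (c) and (3.1) give

$$\int\frac{h|U'|}{\sqrt{\bar g}}\lesssim\int\frac{|U|}{\sqrt{\bar g}}+\sqrt\alpha\int\frac{|(\omega e)'|}{\sqrt{\bar g}}.$$

Now $e=v(u+w)$ and $e'=2uv'+2vw_r'+2v(w'-w_r')$. By (3.1), the $L^2(Q)$ norms of $u$, $w$, $v$ and $rw_r'$ are all $\mathcal O(\inf_Q\sqrt{\bar g})$. Apply Cauchy–Schwarz on each $Q$, and then to the sum over $Q$. This gives

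$$\int\frac{|(\omega e)'|}{\sqrt{\bar g}}\lesssim\sqrt R\big(\|v'\|_\omega+r^{-1}\|v\|_\omega+r^{s-1}\big)\lesssim\sqrt R(B+r^{s-1}).$$

Finally, on heavy intervals $UD/g\ge\omega D^2/\bar g-C|U-\omega D||D|/\bar g$. Inserting all these bounds in (5.2) yields

$$\alpha B^2\lesssim\alpha(r^{s-1}B+r^{2s-2})+(r+R^{-1})\alpha B^2+\varepsilon\sqrt{\alpha R}\,(B+r^{s-1})+\varepsilon^2R.$$

For small $h$ and large $n$, the terms containing $B$ can be absorbed on the left by Young's inequality. This proves Theorem 3.8. □

## 6. Bias and variance of the kernel estimator.

From now until Section 9 we assume (2.8). Fix $x\in S$, and write $t=w(x)$ and $a=g_o(x)$. The quantities $\lambda,\mu,b,\Psi,F$ are evaluated at $x$, and we drop the index $\lambda$ from the kernels. By (2.7), and since $s<\beta+1$,

$$t\lambda^{\beta+1}=\sqrt{\alpha a/2},\qquad t\lambda^s\lesssim h^s(t+\sqrt a).\tag{6.1}$$

Let $\Delta(x,z)=w(x+z)-t-w'(x)z$. By (3.10), for $r\ge1/n$ the root mean square of $w'-w'(x)$ over $[x-r,x+r]$ is $\mathcal O(r^{s-1}\langle r\rangle^2\mu)$. So

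$$|\Delta(x,z)|\lesssim(\lambda+|z|)^s\langle z\rangle^2\mu.\tag{6.2}$$

Put $\theta=\lambda^s\mu/t$, and note that $\theta\ge\lambda^2$. Since $w\ge0$, (6.2) implies $r|w'(x)|\lesssim t+r^s\mu$ for $\lambda\le r\le1$. The choice $r=\lambda\max(1,\theta^{-1/2})$ gives a form of Glaeser's inequality,

$$\lambda|w'(x)|\lesssim t(\theta^{1/2}+\theta).\tag{6.3}$$

Define

$$\mathcal N(x)=\int W(y-x)\,d\nu(y),\qquad\mathcal B(x)=2t(H*w(x)-t)=2t\int H(z)\Delta(x,z)\,dz.$$

Then $|\mathcal B|\lesssim t\lambda^s\mu$, and

$$k_{nh}-f_o-\mathcal N-\mathcal B=\int H(z)\big(w'(x)z+\Delta(x,z)\big)^2dz.$$

Expand the square, and use (4.4), (6.2) and (6.3). This gives

$$|k_{nh}-f_o-\mathcal N-\mathcal B|\lesssim n^{-\eta}t\lambda^s\mu+n^\eta\bar h^{2s}\mu^2.\tag{6.4}$$

To integrate $\mathcal B$ without losing a logarithm, let $S_j=\{x\in S:2^jh\le\lambda(x)<2^{j+1}h\}$. By (6.1), $\|w\|_{L^2(S_j)}\le\min(1,2^{-j(\beta+1)})$. By (2.3), $\|\Delta(\cdot,z)\|_2\lesssim|z|^s$. Hence (4.4) gives

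$$\int_S|\mathcal B|\lesssim\sum_{j\in\mathbb Z}\min(1,2^{-j(\beta+1)})(2^jh)^s\lesssim h^s.\tag{6.5}$$

By (d), $n\,\mathbb E\mathcal N(x)^2\lesssim\lambda^{-2\beta-1}a+\int\langle z\rangle^{-4}g_o(x+z)\,dz$. With (3.1) this gives

$$(\mathbb E\mathcal N^2)^{1/2}\lesssim\sigma\Gamma,\qquad\Gamma=\sqrt{f_o}+P_1*\sqrt{g_o}.\tag{6.6}$$

By (2.4) and Cauchy–Schwarz, $\int_{|x|>T}\Gamma\lesssim\langle T\rangle^{(1-m)/2}$ for $T\ge0$.

Off $S$ the density is small:

$$f_o\lesssim\bar h^4g_o+n^{-2}\quad\text{on }\mathbb R\setminus S.\tag{6.7}$$

If $\lambda>\bar h$, this follows from (2.7). If $\lambda<1/n$, use $f_o^2\lesssim g_o$, which follows from (3.1) and $\|w'\|_2\le L$. Then (2.7) gives $f_o\lesssim(nh)^{-2\beta-2}\le n^{-2}$.

## 7. Comparison with the kernel estimator.

We prove Theorem 3.12, keeping the notation of Section 6 and working on $\Omega$.

*Preliminary bounds.* For $1/n\le r\le1$, the mean of $\mathcal E$ over $[x-r,x+r]$ is $\mathcal O(b^2)$. By (a) and (3.1),

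$$|A_r*e(x)|+|M_r*e(x)|\lesssim r^{-\beta}\sqrt{\alpha\bar g(x)}\,b.\tag{7.1}$$

Take $r=r_*$ in (4.5), and note that $\bar g\le4g_o+D^2/\bar g$. At almost every $x\in\mathbb R$ we get

$$v(x)^2\lesssim\Psi,\qquad\int_{x-1}^{x+1}|D|\lesssim\sqrt{\alpha\bar g}\,b\le\Psi,\qquad\bar g\lesssim g_o+\alpha b^2.\tag{7.2}$$

If $\lambda\le r_*$, then $\lambda^2b^2\le\Psi$. If $\lambda\ge r_*$, then $t\lambda b\le\Psi$ by (6.1). Thus

$$\min(t\lambda b,\lambda^2b^2)\le\Psi.\tag{7.3}$$

Now let $\lambda\le r\le1$, and suppose that $|\vartheta|+r|\vartheta'|\lesssim r^{-1-\beta}(1+|y-x|/r)^{-\beta}$ on an interval $I\subset[x-1,x+1]$. Apply (3.7) on pieces of length $r$. Since $\beta>1$ and $\tau/\lambda\lesssim\alpha b^2$,

$$\Big|\int_I\vartheta\,d\nu\Big|\lesssim r^{-\beta}\big(\sqrt{\tau a/r}+\tau/r\big)\lesssim(\lambda/r)^\beta t\lambda b+F.\tag{7.4}$$

Use (3.7) on unit intervals outside $[x-1,x+1]$ as well. By (d), for $\lambda\le\ell\le1$,

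$$|\mathcal N|\lesssim t\lambda b+F,\qquad\Big|\int M_\ell*W(y-x)\,d\nu(y)\Big|\lesssim(\lambda/\ell)\,t\lambda b+F.\tag{7.5}$$

By (6.4) it suffices to bound $e-\mathcal N-\mathcal B$. We distinguish two cases according to the size of

$$\delta=\theta^{1/2}+\lambda b/t\ \ge\lambda.$$

*Points with $\delta>n^{-\eta}$.* Either $t\lesssim n^{2\eta}\lambda^s\mu$ or $t\lesssim n^\eta\lambda b$. By (7.3), in both cases $t^2\lesssim n^{4\eta}(\Psi+\lambda^{2s}\mu^2)$. Also, by (7.2), (7.3) and (7.5),

$$|e|+|\mathcal N|+|\mathcal B|\lesssim\Psi+t^2+\lambda^{2s}\mu^2+F.$$

This is the required bound.

*Points with $\delta\le n^{-\eta}$.* Let $\mathcal R=\delta t(\lambda b+\lambda^s\mu)$. We claim that

$$|e-\mathcal N-\mathcal B|\lesssim n^\eta\mathcal R+F.\tag{7.6}$$

This suffices. Indeed, $\delta t=(t\lambda^s\mu)^{1/2}+\lambda b$, and so

$$n^\eta\mathcal R\lesssim n^{-\eta}t\lambda^s\mu+n^{3\eta}(\lambda^2b^2+\lambda^{2s}\mu^2).$$

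Here $\lambda b\le t$, so $\lambda^2b^2\le\Psi$ by (7.3).

To prove (7.6), translate so that $x=0$. Put $\ell_0=c\lambda/\delta$, with $c$ a small constant, and $\ell=n^{-\eta}\lambda/\delta$. Then $\lambda\le\ell\le\ell_0\le c$.

*Step 1: the coefficients are nearly constant.* By (6.2) and (6.3), $|w(y)-t|\lesssim\delta t(1+|y|/\lambda)$ for $|y|\le\lambda/\delta$. Hence $a\gtrsim t^2\ell_0$. By (6.1),

$$\alpha b^2\le2\delta^2t^4\lambda^{2\beta}/a\lesssim\delta^2a.$$

So $\bar g(0)\lesssim a$ by (7.2). Now (4.5) and (7.1), with $r=\lambda$, give $|v(0)|\lesssim\lambda b$. Therefore, for $|y|\le\lambda/\delta$,

$$|v(y)|\lesssim b(\lambda+|y|),\qquad|u(y)-t|\lesssim\delta t(1+|y|/\lambda).\tag{7.7}$$

These bounds use only $a\gtrsim t^2\lambda$, so their constants do not depend on $c$. For small $c$, then, both $u$ and $w$ lie in $[t/2,2t]$ on $|y|\le4\ell_0$.

Split $K'*f_{nh}$ and $K'*f_o$ at $|z|=\ell_0$ and use (2.1). For $|y|\le3\ell_0$ this gives $|g'|+|g_o'|\lesssim t^2+a/\ell_0\lesssim a\delta/\lambda$. The mean of $|D|$ over $[-\lambda,\lambda]$ is $\mathcal O(\delta a)$. It follows that $g\asymp a$ there, and

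$$|a/g-1|\lesssim\delta(1+|y|/\lambda),\qquad|(a/g)'|\lesssim\delta/\lambda\qquad(|y|\le3\ell_0).\tag{7.8}$$

*Step 2: the test function.* Let $\chi$ be a smooth cutoff at scale $\ell_0$, equal to 1 on $|y|\le\ell_0/2$ and supported in $|y|\le\ell_0$. Put

$$\varphi=\chi\Phi-M_\ell*(\chi\Phi),\qquad\tilde\Phi=\Phi-M_\ell*\Phi,\qquad\tilde W=K*\tilde\Phi.$$

Call a term negligible if it can be made smaller than any prescribed power of $1/n$ by taking $N$ large. The quantities $1/\lambda$, $1/\alpha$, $a/t^2$, $\|u\|_{H^1}$ and $|w'(0)|$ are bounded by fixed powers of $n$. Since $F\ge1/n$, negligible terms may be absorbed in $F$.

By Lemma 4.2, the $j$th derivative of $(1-\chi)\Phi$ is $\mathcal O(\ell_0^{-1-2\beta-j}\langle y\rangle^{-2})$. Also $\ell/\ell_0\lesssim n^{-\eta}$. By Taylor's formula, $\varphi-\tilde\Phi$ and its derivative are negligible in $L^1\cap L^\infty$. So is $K*\varphi-\tilde W$.

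For $|y|\ge3\ell_0$, write $K*\varphi=(K-M_\ell*K)*(\chi\Phi)$. By (2.1),

$$|K*\varphi(y)|\lesssim(\ell/\ell_0)^N\lambda^{-2\beta}K(y),\qquad g(y)\gtrsim t^2\ell_0K(y).$$

Thus $(a/g)K*\varphi$ and $\tilde W$ are uniformly negligible there.

Multiplying (3.3) by $a$ gives, with $\kappa=\lambda^{2\beta+2}$,

$$\int\frac ag(K*\varphi)(d\nu-D\,dy)=2\kappa t^2\int u'(\varphi/u)'.\tag{7.9}$$

*Step 3: the likelihood side.* By (d) and (7.8), the function $\delta^{-1}(a/g-1)\tilde W$ satisfies the hypothesis of (7.4) with $r=\lambda$ on $|y|\le3\ell_0$. Summing over dyadic annuli, its integral against $|D|$ there is $\mathcal O(\lambda^{-\beta}\sqrt{\alpha a}\,b)=\mathcal O(t\lambda b)$. So the left side of (7.9) equals

$$\int\tilde W\,d\nu-\int\tilde WD+\mathcal O(\mathcal R+F).\tag{7.10}$$

*Step 4: the penalty side.* Put $d=u'-w'(0)$. Since $\int(\varphi/u)'=0$, the right side of (7.9) equals $2\kappa t^2\int d\,(\varphi'/u-\varphi u'/u^2)$. Using $\int\varphi'=0$ and $e'=2uv'+2vw'$, this is exactly

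$$\kappa\int\varphi'(e'+2tw')+2\kappa\int\varphi'\Big\{td\Big(\frac tu-1\Big)-(u-t)v'-vw'\Big\}-2\kappa\int\varphi\,d\,u'\frac{t^2}{u^2}.\tag{7.11}$$

Consider the part of the support of $\varphi$ where $1+|y|/\lambda\asymp2^j$. There the root mean squares of $v'$ and $d$ are $\mathcal O(b)$ and $\mathcal O(2^j(b+\lambda^{s-1}\mu))$. Those of $u'$ and $w'$ are $\mathcal O(2^j\delta t/\lambda)$. Up to negligible terms, (d) bounds the root mean square of $\kappa\varphi'$ by $C2^{-j(2+2\beta)}$, and the supremum of $\kappa|\varphi|$ by $C\lambda2^{-j(1+2\beta)}$.

By (7.7), this region contributes $\mathcal O(2^{j(2-2\beta)}\mathcal R)$ to the last two integrals in (7.11). As $\beta>1$, we may sum over $j$. So the right side of (7.9) equals

$$\kappa\int\tilde\Phi'e'+2\kappa t\int\tilde\Phi'w'+\mathcal O(\mathcal R+F).\tag{7.12}$$

*Step 5: solving for $e(0)$.* By (2.6) and Parseval's identity,

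$$\int\tilde WD+\kappa\int\tilde\Phi'e'=e(0)-M_\ell*e(0),\qquad-2\kappa t\int\Phi'w'=\mathcal B.$$

Equating (7.10) and (7.12) therefore gives

$$e(0)-\mathcal N-\mathcal B=M_\ell*e(0)-\int M_\ell*W\,d\nu+2\kappa t\int(M_\ell*\Phi)'(w'-w'(0))+\mathcal O(\mathcal R+F).$$

By (7.1) and (7.5), the first two terms on the right are $\mathcal O((\lambda/\ell)t\lambda b+F)$. By (d), the third is $\mathcal O((\lambda/\ell)^{2\beta+2}t\ell^s\mu)$, and hence $\mathcal O((\lambda/\ell)t\lambda^s\mu)$. Since $\lambda/\ell=n^\eta\delta$, this proves (7.6), and with it Theorem 3.12. □

## 8. Assembling the pieces: the upper bounds.

PROOF OF THEOREM 2.9. Let $\Theta=h^s+\sigma$ and $T=1/\Theta$. Below, $c>0$ denotes constants depending only on $\beta,s,m,\zeta$. We first work on $\Omega$. Apply Theorem 3.8 with $\max(R,n^\eta)$ in place of $R$, and use $P_r*\omega\lesssim\omega$. This gives

$$\int_{|x|\le R}h^2b^2\lesssim n^{2\eta}(h^2\bar h^{2s-2}+\sigma^2R),\qquad R\ge1.\tag{8.1}$$

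Put $p=(\beta+1)/(\beta+2)>2/3$. By (3.11) and (7.2),

$$\Psi\lesssim g_o^{1-p}(hb)^{2p}+h^{4p}b^2.$$

Apply Hölder's inequality on each dyadic shell $\langle x\rangle\asymp R$, where $g_o$ has mass $\mathcal O(R^{-m})$. Since $p>m(1-p)$,

$$\int_{|x|\le T}\Psi\lesssim n^{2\eta}\big\{(h^2\bar h^{2s-2})^p+\sigma^{2p}T^{p-m(1-p)}+h^{4p-2}\Theta\big\}.$$

The first term is a power of $h$ whose exponent is affine in $s$. The exponent is $2p>1$ at $s=1$ and $4(\beta+1)/(\beta+3)>2$ at $s=2$, so it always exceeds $s$. The second term is at most $\Theta^{1+(m-1)(1-p)}$. Thus the conditions $\beta>1$ and $m>1$ give

$$\int_{|x|\le T}\Psi\lesssim n^{2\eta-c}\Theta.\tag{8.2}$$

For the other terms in Theorem 3.12, use (6.1), the bound $\int_Qf_o/g_o\lesssim1$ for unit intervals, and $T\le1/\sigma$. We get

$$\int\bar h^{2s}\mu^2\lesssim n^{-c}\Theta,\qquad\int_Sw\lambda^s\mu\lesssim h^s\sqrt{\log n},\qquad\int_{S\cap[-T,T]}F\lesssim\tau h^{-\beta-1}T+\sqrt\tau\lesssim n^{-c}\Theta.$$

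On $[-T,T]\setminus S$ we have $k_{nh}=0$ and $f_{nh}\lesssim\Psi+f_o$, so (6.7) and (8.2) apply.

For the tails, note that $K$ gives positive mass to both half-lines and that $\int g\le1$. By (7.2),

$$\int_{|x|>T}f_{nh}\lesssim\int_{|y|>T}g\le G_o(|y|>T)+\int_{|y|\le T}|D|\lesssim\Theta^m+\int_{|x|\le T}\Psi.$$

By (6.1) and (6.6), the integral of $f_o+|\mathcal B|+\mathbb E|\mathcal N|$ over $S\setminus[-T,T]$ is $\mathcal O(n^{-c}\Theta)$. With (6.4), this controls $k_{nh}$ there.

Now fix $\eta$ to be one tenth of the smallest of these constants $c$. Then

$$\mathbb E\big[\|f_{nh}-k_{nh}\|_1;\Omega\big]\lesssim n^{-\eta/2}\Theta.$$

By (6.4)–(6.7) and Minkowski's inequality, $(\mathbb E\|k_{nh}-f_o\|_1^2)^{1/2}\lesssim\Theta$. This gives the second assertion. It also shows that $\Omega^c$ contributes only $\mathcal O(1/n)$ to the first. □

The upper bound in Theorem 2.5 follows on taking $h^s\asymp\sigma$.

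PROOF OF THEOREM 2.10. By Theorem 2.9, (6.4) and (6.7), the risk equals $\int_S\mathbb E|\mathcal N+\mathcal B|+o(\sigma)$.

Since $w''\in L^2$, the $L^2$ norm of $\Delta(\cdot,z)-\frac12w''z^2$ is $\mathcal O(z^2)$, and it is $o(z^2)$ as $z\to0$. By the last identity in (4.4), each $S_j$ therefore contributes $o(h^2)$ in (6.5). By dominated convergence, $\int_S|\mathcal B|=o(h^2)=o(\sigma)$.

A point with $f_o(x)>0$ lies in $S$ for large $n$, and there $n\lambda\to\infty$. The Lindeberg theorem and uniform integrability give

$$\mathbb E|\mathcal N(x)|\sim\Big(\frac{2g_o(x)}{\pi n}\Big)^{1/2}\|W_\lambda\|_2.$$

By Parseval's identity,

$$\lambda^{2\beta+1}\|W_\lambda\|_2^2\to\frac1{2\pi}\int\frac{c_K^2|y|^{2\beta}\,dy}{(c_K^2+|y|^{2\beta+2})^2}.$$

Insert (2.7) and integrate over $x$, using the domination (6.6). □

## 9. Lower bounds.

Fix a pdf $f_*$ with $f_*^{1/2}\in C_c^\infty$ that is a positive constant on $[0,1]$. Fix $\psi\ne0$ as in (c), with $|\psi|+|\psi''|\le f_*(0)/2$. For $1/r$ an integer, let $\psi_{r,j}(x)=\psi(x/r-j)$, $0\le j<1/r$.

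For pdfs $f$ supported in a fixed interval, (2.1) gives $K*f\gtrsim\rho^{-2}$. So by (c),

$$\int\frac{(K*\psi_{r,j})^2}{K*f}\lesssim r^{2\beta+1},\qquad\int\frac{(K*\sum_j\psi_{r,j})^2}{K*f}\lesssim r^{2\beta}.\tag{9.1}$$

PROOF OF THE LOWER BOUND IN THEOREM 2.5. This is the usual hypercube argument. Take $r\asymp n^{-1/(2s+2\beta+1)}$ and consider the pdfs $f_*+r^s\sum_j\pm\psi_{r,j}$. Their square roots differ from $f_*^{1/2}$ by functions whose first two derivatives are $\mathcal O(r^{s-1})$ and $\mathcal O(r^{s-2})$. So they belong to $\mathcal F(s,m,L)$ for large $L$.

Changing one sign changes the pdf by an amount of order $r^{s+1}$ in $L^1$, on one cell. By (9.1), the $\chi^2$ divergence between the two laws of $Y_1$ is $\mathcal O(1/n)$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] then bounds the maximal risk below by a constant times the number of cells times the separation. This is of order $r^s$. □

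PROOF OF THEOREM 2.11. Here $\beta=2$. The estimator $J_r*dG_n$ has $L^1$ bias $\mathcal O(r^2\|f_o''\|_1)$. As in (6.6), its stochastic error is $\mathcal O((nr^5)^{-1/2})$. With $r=n^{-1/9}$ it attains $n^{-2/9}$.

For the lower bound we may pass to subsequences and consider three ranges of $h$.

*Case 1: $h\ge n^{-0.116}$.* Let $r=1/\lceil n^{0.105}\rceil$, and put

$$f_1=(1-r^2)f_*(\cdot-x_1)+r^2f_*,\qquad f_o=f_1+r^2\sum_j\psi_{r,j},$$

where the fixed shift $x_1$ makes the two supports disjoint. For large $L$ we have $f_o\in\mathcal C(L)$, and $f_1$ satisfies (2.3) with $s=2$.

By (9.1), the $\chi^2$ divergence of $g_o$ from $K*f_1$ is $\mathcal O(r^8)$. By Cauchy–Schwarz, on $\Omega$ condition (3.6) therefore holds with $f_1$ in place of $f_o$ and $\tau\asymp r^8$. Apply Theorem 3.8 to $f_1$, with $R=n^{0.01}$. As $f_1$ is constant on $[0,1]$,

$$\int_0^1u'^2\lesssim\bar h^2+r^8n^{0.01}h^{-7}=\bar h^2+o(1).$$

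Suppose $h$ is below a sufficiently small constant. Then on at least half of the cells, $u$ oscillates by only a small multiple of $r$. But on each cell $w=r(f_*(0)+\psi_{r,j})^{1/2}$ has mean distance at least $cr$ from every constant. Since $|e|\ge w|u-w|$, we get $\|e\|_1\gtrsim r^2\asymp n^{-0.21}$.

Suppose instead that $h$ exceeds this constant. If $\|e\|_1\le1/2$, then $1\lesssim\sup u^2\le\|u'\|_2$. So $\|e\|_1\ge1-\int f_{nh}=\alpha\|u'\|_2^2\gtrsim1$.

*Case 2: $n^{-1/6}\le h\le n^{-0.116}$.* Take $f_o=f_*$. By Theorem 2.10 the risk is of order $\sigma$, and $\sigma\ge n^{-0.21}$.

*Case 3: $h\le n^{-1/6}$, that is, $\alpha\le1/n$.* Take $f_o=f_*$, so that $g_o\asymp e^{-|y|}$, and work on $\Omega$. Note that $D''=D-e$. Since $\int f_{nh}(V-1)\ge0$,

$$\int f_o(V-1)\ge\int\frac Dg(D\,dy-d\nu).$$

Let $r_0=n^{-1/5}$ and $\varepsilon_0^2=\tau/r_0$. The measure integrated on the right is at least $-dG_n-dG_o$. So the region $|y|\ge\lceil\log\varepsilon_0^{-2}\rceil$ contributes at least $-C\varepsilon_0^2$.

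On each of the other $\mathcal O(\log n)$ unit intervals we have $g\asymp\bar g\gtrsim\varepsilon_0^2$. There (5.4) applies with $D,r_0,\varepsilon_0$ in place of $U,h,\varepsilon$. Also,

$$r_0\int_Q|D'|\lesssim\int_Q|D|+r_0^2\int_Q|D''|,\qquad\int_Q|D''|\lesssim\inf_Q\bar g.$$

After absorption into $\int_QD^2/g$, each such interval contributes at least $-C(\varepsilon_0^2+\varepsilon_0r_0^2)$. Hence

$$\int f_o(V-1)\ge-n^{-3/4}.\tag{9.2}$$

Now let $r=1/\lceil n^{1/8}\rceil$ and $\vartheta=r^2\sum_j\epsilon_j\psi_{r,j}$, where $\epsilon_j$ is the sign of $\int\psi_{r,j}\,d\nu/g_o$. Put $\varphi=\vartheta-\vartheta''$, so that $K*\varphi=\vartheta$. Apply (3.4) to $(f_o+\varphi)^{1/2}$ and subtract (9.2). This gives

$$\int\frac\vartheta g(d\nu-D\,dy)\le C\alpha r^{-2}+n^{-3/4}\lesssim n^{-3/4}.$$

On $[0,1]$ we have $g\asymp1$ and $|D|+|D'|\le\|e\|_1$. Also $\|D''\|_1\le2\|e\|_1$ and $\|g''\|_1\le2$. Two integrations by parts give $|\int\vartheta D/g|\lesssim r^4\|e\|_1$. By (3.7), the same bound holds for $\int\vartheta(1/g-1/g_o)\,d\nu$. Therefore, on $\Omega$,

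$$0\le\int\frac\vartheta{g_o}\,d\nu\lesssim r^4\|e\|_1+n^{-3/4}.$$

Comparing second and fourth moments shows that $\mathbb E|\int\psi_{r,j}\,d\nu/g_o|\gtrsim(r/n)^{1/2}$. So the middle expression has mean at least of order $r^{3/2}n^{-1/2}\asymp n^{-11/16}$. It is bounded, so $\Omega^c$ contributes only $\mathcal O(n^{-2})$ to this mean. Hence $\mathbb E\|e\|_1\gtrsim n^{-3/16}\ge n^{-0.21}$. □
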